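\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\epsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\inp}[1]{\langle #1\rangle}
\newcommand{\sfat}{\mathsf{sfat}}
\newcommand{\Cal}{\mathsf{Cal}}
\newcommand{\Run}{\mathsf{RunCal}}
\newcommand{\SMC}{\mathsf{SwapMCal}}
\newcommand{\Hor}{\mathsf{Hor}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\Spread}{\mathsf{Spread}}
\newcommand{\TS}{\mathtt{TreeSplit}}

\title{Online Learnability Characterizes Conditional Calibration\\ in Every Norm}
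\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fishelson, Golowich, Mohri and Schneider showed that forecasts over a convex
set $\cP$ can be calibrated, in any norm, within a number of rounds
exponential in the complexity of online linear optimization over $\cP$. For
ordinary calibration this bound is now known to be loose, sometimes
exponentially so. We show that online learnability is the right parameter,
for \emph{every} convex set and \emph{every} norm, once each forecast must
also be correct on subgroups of the rounds.

Specifically, the logarithm of the number of rounds needed for swap
multicalibration equals the sequential fat-shattering dimension of $\cP$, up
to polylogarithmic factors in its value and a logarithmic factor in its
scale. The same holds for the number of i.i.d.\ samples needed. Thus a
dimension from online learning governs a purely statistical problem.

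At fixed accuracy the lower bound needs no side information. It applies as
soon as the error of each forecast must stay small throughout the game. For
$d$ binary events this takes $\exp(d^{1-O(\ep)})$ rounds, whereas ordinary
calibration takes $d^{O(1/\ep)}$.
\end{abstract}

\section{Introduction}

Suppose that a forecaster announces a vector $p_t$ in a convex set
$\cP\subset\R^d$ each day, and then sees an outcome $y_t\in\cP$. The vector
might list the chance of rain in $d$ cities, or the probabilities of $d$
labels. The forecaster is \emph{calibrated} if the outcomes on the days with
forecast $p$ average to about $p$. Given a norm $\|\cdot\|$, the error is
\[
\Cal_T=\sum_p\Big\|\sum_{t:\,p_t=p}(y_t-p)\Big\|.
\]
A randomized forecaster can bring this below $\ep T$ against any adversary
\cite{FV98}, but the classical methods use $(1/\ep)^{O(d)}$ rounds.

Peng \cite{Pen25} removed the exponential dependence on $d$ for the simplex.
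Fishelson, Golowich, Mohri and Schneider \cite{FGMS25} then found a general
principle. If $\cP$ carries a strongly convex regularizer of range $\rho$,
so that online linear optimization over $\cP$ has regret $O(\sqrt{\rho T})$,
then $\exp(\widetilde O(\rho/\ep^2))$ rounds suffice. This raises the
question of whether online learnability \emph{determines} the cost of
calibration. For $\Cal_T$ it does not: the cube has $\rho\asymp d$, yet it can
be calibrated in $d^{O(1/\ep)}$ rounds \cite{FM26}. Matching lower bounds
have since been found for the simplex, the cube and $\ell_p$ balls (see
\cite{Tan26}), using constructions built for those sets.

The error $\Cal_T$ allows mistakes to cancel. A forecast may be too high on
one subpopulation and too low on another, or too high early and too low
late. \emph{Multicalibration} \cite{HKRR18} forbids this. Given groups
$G_1,\dots,G_m$ of rounds, with membership revealed before each forecast, its
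swap form \cite{GKR23} charges every forecast for its worst group:
\[
\SMC_T=\sum_p\max_{i\le m}\Big\|\sum_{t\in G_i:\,p_t=p}(y_t-p)\Big\|.
\]
We show that for this error the answer is yes, in every geometry.

\subsection{Our results}

Normalize $\cP$ to have diameter $1$. Let $\Hor(\ep)$ be the least $N$ such
that $N\ln(2m)$ rounds suffice for $\SMC_T\le\ep T$, for every $m$. Define
$\Samp(\ep)$ in the same way for learning from i.i.d.\ samples. Let
$\sfat_\Delta$ be the sequential fat-shattering dimension of $\cP$ at scale
$\Delta$ \cite{RST15}. This is the real-valued Littlestone dimension, and it
governs the regret of online linear optimization over $\cP$.

\begin{theorem}[Informal restatement of Theorems \ref{thm:upper} and
\ref{thm:lower}]\label{thm:intro}
There are absolute constants $c,C>0$ such that for every convex set, every
norm, every $\ep\in(0,1)$ and every integer $k\ge1$,
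\[
c\,(\sfat_{Ck\ep})^{\frac{k}{k+1}}-C\;\le\;\ln\Hor(\ep)\;\le\;
C\,(1+\sfat_{\ep/C})\log^3(2/\ep).
\]
The same bounds hold for $\ln\Samp(\ep)$.
\end{theorem}

For $k=\lceil\log_2(2+\sfat_\ep)\rceil$, the exponent $k/(k+1)$ costs at most
a factor of two, so both sides are linear in the dimension. At a fixed small
accuracy $\ep$, one can instead take $k\asymp\Delta/\ep$, which gives a lower
bound of order $\sfat_\Delta^{\,1-O(\ep/\Delta)}$.

We have $\sfat_\Delta\le\min\{4\rho/\Delta^2,\ d\log_2(3/\Delta)\}$. Up to
logarithms in the exponent, the upper bound therefore contains both the bound
of \cite{FGMS25} and the classical one, for a much stronger guarantee.

The phenomenon does not depend on side information. The \emph{running error}
$\Run_T$ is the case in which the groups are the prefixes $\{1,\dots,\tau\}$.
It charges each forecast for the largest error that it ever accumulates.

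\begin{theorem}[Informal restatement of Theorems \ref{thm:upper} and
\ref{thm:lower}]
For every convex set and norm, $\exp(O((1+\sfat_{\ep/C})\log^3(2/\ep)))$
rounds suffice for $\Run_T\le\ep T$. With $\Delta=Ck\ep$, at least
$\frac12\exp\big(c(\Delta^2\sfat_\Delta)^{k/(k+1)}\big)$ rounds are necessary.
\end{theorem}

Here are three consequences, for sufficiently small $\ep$.
\begin{itemize}
\item For $[0,1]^d$ with the $\ell_\infty$ norm, $\sfat_1\ge d$. Running error
$\ep T$ needs $\exp(\Omega(d^{1-O(\ep)}))$ rounds. So any forecaster with the
polynomial horizon of \cite{FM26} must build up large errors and cancel them
later.
\item For the Euclidean ball with $d\ge\ep^{-2}$, the horizon for both
$\Run_T$ and $\SMC_T$ is $\exp(\widetilde\Theta(\ep^{-2}))$ (see
Section~\ref{sec:lower}). This is the exponent of \cite{FGMS25}. For $\Cal_T$
the horizon is $\exp(\Theta(1/\ep))$ \cite{FM26,Tan26}.
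\item For cumulative distribution functions on $d$ points with the supremum
norm, binary search gives $\sfat_1\ge\lfloor\log_2d\rfloor$. One such function
can be estimated from $O(\ep^{-2})$ samples. Nevertheless
$\Samp(\ep)\to\infty$ as $d\to\infty$.
\end{itemize}

The proofs have three main ingredients.
\begin{enumerate}
\item Every convex set can be cut into $\exp(\widetilde O(\sfat_\ep))$ pieces
on which the dimension decays at least linearly with the scale.
\item An online algorithm, $\TS$, sorts any stream of points into few
clusters, each concentrated along every direction. A cluster can have large
diameter, but none of its large subgroups has a biased mean.
\item Every shattered tree contains exponentially many points among which no
nontrivial concentrated cluster exists.
\end{enumerate}

Our results concern rounds and samples, and we do not claim computational
efficiency. We also do not characterize the ordinary error $\Cal_T$. At fixed
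accuracy we show that its horizon is at least linear and at most exponential
in the dimension (Proposition~\ref{prop:plain}). It is polynomial in the
dimension for the cube and exponential in it for the simplex. Further related
work appears in Appendix~\ref{app:related}.

\section{Setup}

The set $\cP\subset\R^d$ is compact and convex, has diameter $1$ in the norm
$\|\cdot\|$, and contains $0$. We write $\cL$ for the unit ball of the dual
norm and call its elements \emph{tests}. Thus $|\inp{f,q}|\le1$ for $f\in\cL$
and $q\in\cP$. The total mass of a measure $\mu$ is $|\mu|$. The constants
$c,C$ and those in $O(\cdot)$ are absolute.

\subsection{Calibration}

In each round $t\in[T]$:
\begin{itemize}
\item The adversary reveals the group memberships $a_t\in\{0,1\}^m$.
\item The forecaster chooses a finitely supported distribution $\bx_t$ on $\cP$.
\item The adversary sees $\bx_t$ and chooses $y_t\in\cP$.
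\end{itemize}
As in \cite{FGMS25}, errors are weighted by the announced distributions:
\[
\SMC_T=\sum_p\max_{i\le m}\Big\|\sum_{t\le T}\bx_t(p)\,a_{t,i}(y_t-p)\Big\|,
\qquad
\Run_T=\sum_p\max_{\tau\le T}\Big\|\sum_{t\le\tau}\bx_t(p)(y_t-p)\Big\|.
\]
Fixing $\tau=T$ gives $\Cal_T$. We define $\Hor(\ep)$ as the infimum of all
$N\ge1$ such that, for every $m$ and every $T\ge N\ln(2m)$, some forecaster
guarantees $\SMC_T\le\ep T$.

In the statistical setting, a learner receives $T$ independent samples $(a,y)$
from an unknown distribution. It outputs a predictor $a\mapsto\bx_a$, whose
error is $\sum_p\max_i\|\E_{(a,y)}[\bx_a(p)\,a_i(y-p)]\|$. We define
$\Samp(\ep)$ like $\Hor(\ep)$, requiring expected error at most $\ep$ for
every distribution.

\subsection{Dimension and regularization}

A set $K\subseteq\cP$ \emph{$\Delta$-shatters a tree of depth $n$} if there
are tests $f_u$ and thresholds $c_u$, indexed by sign strings $u$ of length
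less than $n$, and \emph{witnesses} $q_\sigma\in K$ for
$\sigma\in\{\pm1\}^n$, such that
\[
\sigma_j\big(\inp{f_{\sigma_{<j}},q_\sigma}-c_{\sigma_{<j}}\big)\ge\Delta/2
\qquad\text{for all }\sigma\text{ and all }j\le n.
\]
The largest such $n$ is $\sfat_\Delta(K)$. We set
$\sfat_\Delta(\emptyset)=-1$ and $\sfat_\Delta=\sfat_\Delta(\cP)$. The
\emph{width} of the tree is $\omega=\max_{u,\sigma}|\inp{f_u,q_\sigma}-c_u|$.
Each $c_u$ lies between two values of $f_u$ on $\cP$, so
$|\inp{f_u,q}-c_u|\le1$ on $\cP$ and $\Delta/2\le\omega\le1$.

\begin{lemma}\label{lem:dim}
For $\Delta\le1$ we have $\sfat_\Delta\le d\log_2(3/\Delta)$. If
$R:\cP\to\R$ has range $\rho$ and satisfies
$R(y)\ge R(p)+\inp{\nabla R(p),y-p}+\|y-p\|^2$, then
$\sfat_\Delta\le4\rho/\Delta^2$.
\end{lemma}

For $s\in(0,1]$, cover $[-1,1]$ by at most $3/s$ consecutive half-open
intervals of length $s$. Their preimages under a test $f$ are the
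\emph{$s$-slabs} of $f$. An \emph{expert} maps each finite sequence of tests
to a real number. The next lemma is the expert construction of
\cite{BPS09,RST15}, and the one after it is a standard supermartingale bound.

\begin{lemma}\label{lem:experts}
Let $K\subseteq\cP$ be nonempty, $L\ge1$ and $s,\theta\in(0,1]$. There is a
set of $N$ experts, with $\ln N\le\sfat_s(K)\ln\frac3{s\theta}+\theta L$, such
that for every $q\in K$ and $f_1,\dots,f_L\in\cL$, some expert $e$ satisfies
$|e(f_1,\dots,f_l)-\inp{f_l,q}|\le2s$ for all $l\le L$.
\end{lemma}

\begin{lemma}\label{lem:compare}
For $e\in[N]$ and $l\in[L]$, let $X^e_l,Y^e_l\in[0,1]$ be adapted to
$(\cF_l)$, with $\E[X_l^e\mid\cF_{l-1}]\le\E[Y_l^e\mid\cF_{l-1}]$. Then every
random index $e^*$ satisfies
$\E\sum_lX_l^{e^*}\le3\,\E\sum_lY_l^{e^*}+4\ln N$.
\end{lemma}

All three lemmas are proved in Appendix~\ref{app:prelim}.

\section{Main result}\label{sec:main}

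Fix $\ep\in(0,1/4]$. Put $D=\sfat_\ep$ and $\Lambda=\log_2(2/\ep)$, and let
$H\le3/\ep$ be the number of $\ep$-slabs of a test.

\subsection{Algorithm description}

We reduce calibration to an online labeling problem. Before round $t$, an
algorithm commits to a map $\kappa_t$ from $\cP$ to a finite set $V$ of
labels. Every label $v$ in the range of $\kappa_t$ has a \emph{center}
$p_v\in\cP$, which never changes afterwards. The algorithm then receives a
finitely supported measure $\mu_t$ on $\cP$ with $|\mu_t|\le1$. Its cost is
\[
\Spread=\sum_{v\in V}\max_{f\in\cL}\sum_{t\le T}
\int_{\kappa_t^{-1}(v)}|\inp{f,q-p_v}|\,d\mu_t(q).
\]
The absolute value is inside the sum, so the spread bounds the bias of every
subgroup at once. The maximum over $f$ is outside, so points need not be close
to their centers in norm.

Our algorithm starts from the following partition.

\begin{lemma}\label{lem:partition}
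The set $\cP$ can be partitioned into at most $H^{(D+1)\Lambda}$ pieces $K$,
each satisfying $\sfat_s(K)\le4D\ep/s$ for all $s\in[2\ep,1]$.
\end{lemma}

Given a depth $L$, let $J=\lfloor L/(6\log_2(8H))\rfloor$. For each piece,
$\TS$ keeps a tree whose nodes have children numbered $0,1,\dots,H$. The
\emph{rank} of a node is the number of nonzero symbols in its address. A node
is \emph{terminal} if it has depth $L$ or rank $J$. A node watches the first
part of its stream, computes a center and a test from it, and uses the test to
split the rest.

\begin{algorithm}[ht]
\caption{$\TS(\cP,\ep,T,L)$}
Draw a seed $j$ uniformly from $\{0,\dots,J-1\}$. All nodes start asleep. In
round $t$:
\begin{enumerate}
\item The \emph{route} of a point $q$ starts at the root of its piece and
stops at a terminal node. From a sleeping node it goes to child $0$. From an
awake node $v$ it goes to child $h\ge1$, where $q$ lies in the $h$th
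$\ep$-slab of $f_v$.
\item Let $\kappa_t(q)$ be the awake node of rank $j$ on this route. If there
is none, let $\kappa_t(q)=\bot$, with center $0$.
\item Receive $\mu_t$ and send its mass along the routes.
\item Wake each sleeping nonterminal node $v$, of depth $l$ say, that has now
received total mass at least $T2^{-l-1}+1$. If $\alpha$ is the measure it has
received, let $p_v$ be the mean of $\alpha$ and let $f_v\in\cL$ maximize
$\int|\inp{f,q-p_v}|\,d\alpha(q)$.
\end{enumerate}
\end{algorithm}

\subsection{Main result}

Let $L_0=\lceil C(D+1)\Lambda^3\rceil$ for a sufficiently large $C$.

\begin{theorem}\label{thm:spread}
If $L\ge L_0$ and $T\ge2^L$, then $\TS$ has at most $2^L$ labels. On every
input sequence that does not depend on the seed,
\[
\E[\Spread]\le O(\ep)\sum_t|\mu_t|+3\cdot2^{-L/2}\,T.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $T\ge2^{11L_0}\ln(2m)$. Some forecaster guarantees $\SMC_T=O(\ep T)$
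against every adversary. Some learner has expected error $O(\ep)$ from $T$
samples, for every distribution.
\end{theorem}

Taking the $m=T$ prefixes as groups gives $\Run_T=O(\ep T)$ for all
$T\ge4\cdot2^{22L_0}$.

\subsection{Outline of the proof of Theorem \ref{thm:upper}}

\paragraph{Step 1: Splitting cannot keep succeeding.}
Follow a random input point $q$ down its tree. Each awake node $v$ reveals
$\inp{f_v,q}$ to within $\ep$. By Lemma~\ref{lem:experts}, one of a small set
of experts predicts all these values. So at most nodes $f_v$ is nearly
constant on the points that arrive after $v$ wakes.

\paragraph{Step 2: Both parts of a stream look alike.}
The same experts show that, on average over nodes, a test is nearly constant
on one part of the stream only if it is nearly constant on the other. We use
this twice. First, $f_v$ is nearly constant on the early part. By the choice
of $f_v$, so is every test. Second, every test is then nearly constant on the
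late part. The loss in both steps is an integral of $\sfat_s(K)$ over scales
$s$. Without Lemma~\ref{lem:partition}, this would cost a factor $1/\ep$ in
the exponent.

\paragraph{Step 3: From labels to forecasts.}
As in Hart's proof of calibration \cite{Har22}, the minimax theorem lets us
assume that the conditional mean $q_t$ of $y_t$ is known. We forecast the
center of the label of $q_t$. Theorem~\ref{thm:spread} controls the bias. To
control the noise $y_t-q_t$ in an arbitrary norm, the analysis runs $\TS$
again on the outcomes. This reduces a vector martingale to finitely many
scalar ones. Details are in Appendices~\ref{app:upper} and~\ref{app:iid}.

\section{Lower bound}\label{sec:lower}

Points $q_1,\dots,q_T\in\cP$ and groups $\cG\subseteq2^{[T]}$ form a
\emph{$(\Delta,k)$-splitting family} if $\cG$ contains all singletons and the
following holds. For every distribution $\nu$ on $[T]$ with no atom heavier
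than $0.9$, there are $G,G'\in\cG$ and a test $f$ such that
\[
\nu(G),\,\nu(G')\ge\frac1{40k}\qquad\text{and}\qquad
\inp{f,q_t-q_{t'}}\ge\frac\Delta4\quad\text{for all }t\in G,\ t'\in G'.
\]
On such a family, a forecast whose weight is not concentrated on one round
must be wrong on a large group.

\begin{lemma}\label{lem:family}
Suppose $\cP$ $\Delta$-shatters a tree of depth $n\ge1$ and width $\omega$,
and let $k\ge1$. There are $(\Delta,k)$-splitting families with
\begin{enumerate}
\item[(a)] $T\ge\frac12\exp(c\,n^{k/(k+1)})$ points and $O(T^2)$ groups;
\item[(b)] $T\ge\frac12\exp\big(c\,(n\Delta^2/\omega^2)^{k/(k+1)}\big)$
points, whose groups are the intervals of $[T]$.
\end{enumerate}
\end{lemma}

The difficulty is that a shattered tree says nothing about the value of $f_u$
on witnesses outside the subtree of $u$. A distribution can leave a path one
percent at a time, so that no test on the path visibly splits it. We insert
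random steps between the branchings of the tree. An outside witness is
unlikely to predict these steps, and we delete the witnesses that do. Most
witnesses may be deleted, but exponentially many survive.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose $\cP$ $\Delta$-shatters a tree of depth $n\ge1$ and width $\omega$.
Let $k\ge1$ and $\ep<\Delta/(3200k)$. Then
\[
\ln\Hor(\ep),\ \ln\Samp(\ep)\;\ge\;c\,n^{k/(k+1)}-C.
\]
Moreover, no forecaster guarantees $\Run_T\le\ep T$ for any
$T\le\frac12\exp\big(c\,(n\Delta^2/\omega^2)^{k/(k+1)}\big)$. The adversaries
are oblivious.
\end{theorem}

For the Euclidean ball, the coordinate tests and the witnesses
$\frac\Delta2\sigma$ give a tree with $n=\lfloor\Delta^{-2}\rfloor$ and
$\omega=\Delta/2$. Taking $k\asymp\log(1/\ep)$ proves the lower bound quoted
in the introduction.

Finally, ordinary calibration also requires online learnability. This is a
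converse, for every set and norm, to the implication proved in \cite{FGMS25}.

\begin{proposition}\label{prop:plain}
If $1\le T\le\sfat_\Delta/\lceil32\Delta^{-2}\ln(32/\Delta)\rceil$, then an
oblivious adversary forces $\E[\Cal_T]\ge\Delta T/8$.
\end{proposition}

The proofs are in Appendix~\ref{app:lower}.

\appendix

\section{Additional related work}\label{app:related}

\paragraph{Multicalibration.}
Calibration on many subsequences was studied in \cite{SSV03} and later in
algorithmic fairness \cite{HKRR18}. For fixed $d$, the optimal polynomial
rates are studied in \cite{CLNR26a,CLNR26b,HMRZ26}. The bounds of
\cite{GKSZ22} for full multiclass multicalibration are exponential in $d$.
Exponential complexity is unavoidable when groups are replaced by
vector-valued distinguishers \cite{HV25}. Much of this literature places the
maximum over groups outside the sum over forecasts. Our upper bound covers
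that weaker error, but our lower bound uses the swap form.

\paragraph{Trees.}
Predicting a block from its predecessor at a random scale is an idea from
selective prediction \cite{Dru13}. It also underlies $\mathtt{TreeSwap}$
\cite{DDFG24,PR24} and the forecasters of \cite{Pen25,FGMS25}. Those trees
split time, whereas $\TS$ also splits the points.

\paragraph{Littlestone dimension.}
Malliaris and Shelah \cite{MS14} cut a finite Boolean class of Littlestone
dimension $n$ into $\ep^{-O(n)}$ parts, on each of which every test is nearly
constant. Theorem~\ref{thm:spread} is an online analogue for convex sets.
Lemma~\ref{lem:family}(a), whose proof uses no convexity, is a converse that
holds for every class. The notion of resistance in the proof of
Lemma~\ref{lem:partition} is modeled on irreducibility \cite{GGKM21}. Private
learning is an earlier example of a statistical task that requires finite
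Littlestone dimension \cite{ALMM19}.

\section{Proofs of preliminary results}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:dim}]
The $2^n$ witnesses of a shattered tree are $\Delta$-separated and lie in the
unit ball, so $2^n\le(3/\Delta)^d$. For uniform $\sigma$, let
$M_j=\E[q_\sigma\mid\sigma_{\le j}]$. Given $\sigma_{<j}$, the two values of
$M_j$ are at least $\Delta$ apart and have midpoint $M_{j-1}$. Hence
$\E R(M_j)\ge\E R(M_{j-1})+\Delta^2/4$, and $n\Delta^2/4\le\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:experts}]
Maintain a set $S\ni q$, initially $K$. Given a test $f$, divide $S$ by the
$s$-slabs of $f$. Choose a part of largest $\sfat_s$ and predict the midpoint
of its interval. If this is more than $2s$ from $\inp{f,q}$, then $q$ lies in
a part not adjacent to the chosen one. In that case make a \emph{correction}:
replace $S$ by the part containing $q$, and predict the midpoint of its
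interval instead.

Two nonadjacent parts cannot both have dimension $\sfat_s(S)$, since joining
their trees at a new root would give a deeper tree. So each correction lowers
the dimension, and there are at most $r=\sfat_s(K)$ corrections. Create one
expert for each possible list of correction times and slabs. Then
\[
N\le\sum_{j\le r}\binom Lj\Big(\frac3s\Big)^j
\le\Big(\frac3{s\theta}\Big)^r(1+\theta)^L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
The product $M^e=\prod_l(1+\frac12(X_l^e-Y_l^e))$ is positive and has mean at
most $1$. By Jensen's inequality, $\E\ln M^{e^*}\le\ln\E\sum_eM^e\le\ln N$.
For $x,y\in[0,1]$ we have
$\ln(1+\frac{x-y}2)\ge\frac{x-y}2-\frac{(x-y)^2}4\ge\frac{x-3y}4$, which
finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Partitioning a convex set}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
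Fix an integer $k\ge1$, and put $r=\lfloor D/k\rfloor+1$, so that $kr\ge D+1$.
Call $K\subseteq\cP$ \emph{$0$-resistant} if $\sfat_{2k\ep}(K)\ge r$. Call it
\emph{$n$-resistant} if every test has an $\ep$-slab whose intersection with
$K$ is $(n-1)$-resistant. By induction, every resistant set has
$\sfat_{2k\ep}\ge r$. Also by induction, a set that is not $n$-resistant can
be partitioned into at most $H^n$ pieces with $\sfat_{2k\ep}\le D/k$.

We claim that $\cP$ is not $(D+1)$-resistant. Suppose it is. We build an
$\ep$-shattered tree of depth $D+1$, which is a contradiction. Read the signs
$\sigma_1,\dots,\sigma_{D+1}$ in at most $k$ phases of length $r$, the last
possibly shorter. Maintain a set $K$, initially $\cP$, that is
$(D+1-j)$-resistant after $j$ signs.

At the start of phase $i$, choose a tree of depth $r$ that is
$2k\ep$-shattered by the current $K$, and follow it with the signs of the
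phase. When it presents a test $f$ with threshold $c$, intersect $K$ with an
$\ep$-slab of $f$ that maintains the invariant. Do this before reading the
next sign, and let $z$ be the midpoint of the slab's interval. At the end of
the phase, let $q^{(i)}$ be a witness for the signs read in that phase. If
there are fewer than $k$ phases, choose the remaining $q^{(i)}$ from the final
$K$. By convexity, $q_\sigma=\frac1k\sum_{i\le k}q^{(i)}$ lies in $\cP$.

In the new tree, give the test $f$ above the threshold
\[
c'=\frac1k\Big(\sum_{i'<i}\inp{f,q^{(i')}}+c+(k-i)z\Big).
\]
Both $f$ and $c'$ depend only on earlier signs. Each $q^{(i')}$ with $i'>i$
lies in the chosen slab, so $|\inp{f,q^{(i')}}-z|\le\ep/2$. If $\sigma_j$ is
the sign read at $f$, then
$\sigma_j(\inp{f,q_\sigma}-c')\ge\frac1k\cdot k\ep-\frac\ep2=\frac\ep2$. This
proves the claim.

Now take the common refinement of the partitions for all powers of two
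$k\le1/\ep$. There are at most $\Lambda$ such $k$. Given $s\in[2\ep,1]$, the
largest of them with $2k\ep\le s$ has $k>s/(4\ep)$. So every piece has
$\sfat_s(K)\le D/k\le4D\ep/s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spread}}

The condition $L\ge L_0$ ensures that there are at most $2^{L/8}$ pieces, that
$J\ge(D+1)\Lambda^2$, and that $L=O(J\Lambda)$. Fix the input. The routes,
centers and tests do not depend on the seed.

\paragraph{Counting.}
Over all pieces, the number of nodes of a given depth and of rank at most $J$
is at most
\[
2^{L/8}\sum_{j\le J}\binom LjH^j\le2^{L/8}(8H)^J(9/8)^L\le2^{L/2}.
\]
So there are at most $L2^{L/2}+1\le2^L$ labels.

A node of depth $l$ receives mass at most $T2^{-l}+2$. To see this by
induction, put $b=T2^{-l-1}+1$, so that the node receives at most $2b$. While
asleep it receives less than $b+1$. If it wakes, it has already received at
least $b$, so it receives at most $b$ more. Each child therefore receives at
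most $b+1$, as required. This also shows that a node receives no more mass
after waking than before.

A point is labeled $\bot$ only if its route ends at depth $L$. Since
$T\ge2^L$, such points have total mass at most $2^{L/2}\cdot3T2^{-L}$. This
bounds the contribution of $\bot$ to the spread.

\paragraph{The remaining labels.}
Fix a piece $K$ with total input mass $W>0$. Let $\beta_v$ be the measure that
a node $v$ receives after waking. Below, sums over $v$ range over the nodes of
this piece with $|\beta_v|>0$. Let $\alpha_v$ be the measure that $v$ receives
before waking, multiplied by the factor $\lambda_v\le1$ that makes
$|\alpha_v|=|\beta_v|$. Each route meets at most $J$ awake nodes, so
$\sum_v|\beta_v|\le JW$.

With probability $1/J$ the label $v$ is given exactly the measure $\beta_v$,
and otherwise it is unused. So it suffices to prove
\begin{equation}\label{eq:goal}
\sum_v\max_{g\in\cL}\int|\inp{g,q-p_v}|\,d\beta_v=O(\ep JW).
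\end{equation}

Let $N_s$ be the number of experts given by Lemma~\ref{lem:experts} for $K$,
with $\theta=\ep^2$. By Lemma~\ref{lem:partition},
\begin{equation}\label{eq:entropy}
\int_{2\ep}^1\ln N_s\,ds=O(D\ep\Lambda^2+\ep^2L)=O(\ep J).
\end{equation}

Draw a pair $(t,q)$, with $q\in K$, with probability $\mu_t(q)/W$. Let
$v_0,\dots,v_L$ be the route of $q$ in round $t$, repeating the terminal node
if necessary, and let $\cF_l=\sigma(v_0,\dots,v_l)$. Call step $l$ \emph{late}
if it goes to a nonzero child, and \emph{early} if it goes to child $0$.

Suppose each node $v$ is assigned a test $g_v$, with $g_v=0$ when
$|\beta_v|=0$. Then $e_l=e(g_{v_0},\dots,g_{v_{l-1}})$ is
$\cF_{l-1}$-measurable for each expert $e$. At each scale $s$, there is a
random expert $e^*$ with $|e^*_l-\inp{g_{v_{l-1}},q}|\le2s$ for all $l$. In
the next two proofs, $v$ stands for $v_{l-1}$, and the variables $X_l^e,Y_l^e$
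are zero when $|\beta_v|=0$.

\begin{claim}\label{cl:split}
There are $c_v\in[-2,2]$ with
$\sum_v\int|\inp{f_v,q}-c_v|\,d\beta_v=O(\ep JW)$.
\end{claim}

\begin{proof}
Take $g_v=f_v$. Let $z_v(q)$ be the midpoint of the $\ep$-interval containing
$\inp{f_v,q}$, and let $c_v$ be a median of $z_v$ under $\beta_v$. On a late
step, $v_l$ determines $z_v(q)$. For $s\in[2\ep,1]$ define the adapted
variables
\[
X_l^e=\tfrac12\one[\text{late},\ |z_v(q)-c_v|>6s],\qquad
Y_l^e=\one[\text{late},\ |z_v(q)-e_l|>3s].
\]
If $|e_l-c_v|\le3s$, then $X_l^e\le Y_l^e$. Otherwise, since $c_v$ is a
median,
$\E[Y_l^e\mid\cF_{l-1}]\ge\frac12\Pr[\text{late}\mid\cF_{l-1}]
\ge\E[X_l^e\mid\cF_{l-1}]$.
Also $Y_l^{e^*}=0$, because $2s+\ep/2\le3s$. Lemma~\ref{lem:compare} gives
\[
\sum_v\beta_v(|z_v-c_v|>6s)\le8W\ln N_s.
\]
Integrate over $s$. Use \eqref{eq:entropy} for $s\ge2\ep$, and the bound
$\sum_v|\beta_v|\le JW$ for $s<2\ep$. Replacing $z_v(q)$ by $\inp{f_v,q}$
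costs at most $\ep JW$.
\end{proof}

\begin{claim}\label{cl:transfer}
Let $h_v(q)=|\inp{g_v,q}-c_v|$, for arbitrary $g_v\in\cL$ and $c_v\in[-2,2]$.
Then
\[
\sum_v\int h_v\,d\beta_v\le15\sum_v\int h_v\,d\alpha_v+O(\ep JW).
\]
The same holds with $\alpha$ and $\beta$ exchanged.
\end{claim}

\begin{proof}
For $s\in[2\ep,1]$, let $\chi_l^e=\one[|e_l-c_v|>3s]$, and put
\[
X_l^e=\chi_l^e\,\one[\text{late}],\qquad
Y_l^e=\chi_l^e\,\lambda_v\one[\text{early}].
\]
These have equal conditional means given $\cF_{l-1}$, by the choice of
$\lambda_v$. Moreover $\one[h_v(q)>5s]\le\chi_l^{e^*}\le\one[h_v(q)>s]$.
Lemma~\ref{lem:compare} gives
\[
\sum_v\beta_v(h_v>5s)\le3\sum_v\alpha_v(h_v>s)+4W\ln N_s.
\]
Integrate as before. For the reverse inequality, exchange $X$ and $Y$.
\end{proof}

The two claims give $\sum_v\int|\inp{f_v,q}-c_v|\,d\alpha_v=O(\ep JW)$. Let
$g_v$ attain the maximum in \eqref{eq:goal}. By the choice of $f_v$, and
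because $p_v$ is the mean of $\alpha_v$,
\[
\int|\inp{g_v,q-p_v}|\,d\alpha_v\le\int|\inp{f_v,q-p_v}|\,d\alpha_v
\le2\int|\inp{f_v,q}-c_v|\,d\alpha_v.
\]
Applying Claim~\ref{cl:transfer} to $h_v(q)=|\inp{g_v,q-p_v}|$ now proves
\eqref{eq:goal}. Summing over the pieces proves the theorem. \qed

\subsection{From labels to forecasts}

From now on $L=L_0$ and $T\ge2^{11L}\ln(2m)$. Note that $2^{-L/2}\le\ep$. We
use the following form of the Azuma--Hoeffding inequality. If
$w_{t,i}\in[0,1]$ are adapted, and $\E_{t-1}$ denotes conditional expectation,
then
\begin{equation}\label{eq:azuma}
\E\max_{i\le m}\Big|\sum_{t\le T}(w_{t,i}-\E_{t-1}w_{t,i})\Big|
\le\sqrt{2T\ln(2m)}\le2\cdot2^{-5L}\ep T.
\end{equation}

\begin{lemma}\label{lem:lln}
Let $|V|\le2^L$, and let $(v_t,a_t,y_t)\in V\times\{0,1\}^m\times\cP$ be an
adapted process taking finitely many values. Put
$Z_{t,v,i}=\one[v_t=v]\,a_{t,i}\,y_t$. Then
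\[
\E\sum_{v\in V}\max_{i\le m}
\Big\|\sum_t(Z_{t,v,i}-\E_{t-1}Z_{t,v,i})\Big\|=O(\ep T).
\]
\end{lemma}

\begin{proof}
Let $\xi_t^v=\one[v_t=v]\,\delta_{y_t}$. For each $v$, run $\TS$ with depth
$4L$ and an independent seed on the inputs
$\mu_t^v=\frac12(\xi_t^v+\E_{t-1}\xi_t^v)$. Given the seeds, its maps
$\kappa_t^v$ are predictable. The inputs have total mass $T$ over all $v$. By
Theorem~\ref{thm:spread}, the expected spreads sum to at most
$O(\ep T)+2^L\cdot3\cdot2^{-2L}T=O(\ep T)$.

In both $Z_{t,v,i}$ and its conditional expectation, replace $y_t$ by the
center of $\kappa_t^v(y_t)$. Since $0\le a_{t,i}\le1$, this changes the value
of any test on the sum over $t$ by at most twice the spread of run $v$. This
holds for all $i$ simultaneously. After the replacement, the sum is
\[
\sum_up_u\sum_t\big(w^{u}_{t,i}-\E_{t-1}w^{u}_{t,i}\big),\qquad
w^{u}_{t,i}=\one[v_t=v,\ \kappa_t^v(y_t)=u]\,a_{t,i},
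\]
where $u$ ranges over the labels of run $v$. We have $\|p_u\|\le1$, and there
are at most $2^{5L}$ pairs $(v,u)$. Now apply \eqref{eq:azuma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}, online part]
Let $\cP_0\subseteq\cP$ be a finite $\ep$-net. Rounding the outcomes to
$\cP_0$ changes the error by at most $\ep T$. Consider the following finite
zero-sum game, with payoff $\SMC_T$. The adversary picks a sequence in
$(\{0,1\}^m\times\cP_0)^T$. The forecaster picks a deterministic rule that
maps each history $(a_{\le t},y_{<t})$ to a forecast in $\cP_0$.

Fix a mixed strategy of the adversary, and let
$q_t=\E[y_t\mid a_{\le t},y_{<t}]$. Run $\TS$ with depth $L$ on the inputs
$\delta_{q_t}$, which do not depend on its seed. Let $v_t=\kappa_t(q_t)$, and
forecast $p_{v_t}$ rounded to $\cP_0$. Write
$w_{t,v,i}=\one[v_t=v]\,a_{t,i}$. We claim that
\begin{equation}\label{eq:labeled}
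\E\sum_v\max_i\Big\|\sum_tw_{t,v,i}(y_t-p_v)\Big\|=O(\ep T).
\end{equation}
Split $y_t-p_v=(q_t-p_v)+(y_t-q_t)$. The first terms contribute at most
$\E[\Spread]=O(\ep T)$. The second terms contribute $O(\ep T)$ by
Lemma~\ref{lem:lln}, with $\cF_t$ generated by the seed, $a_{\le t+1}$ and
$y_{\le t}$. This proves \eqref{eq:labeled}. Rounding the centers adds at most
$\ep T$, and merging labels with equal forecasts cannot increase the error.

By the minimax theorem, some mixed strategy of the forecaster has expected
payoff $O(\ep T)$ on every sequence. Let $\bx_t$ be the law of its forecast on
the history $(a_{\le t},y_{<t})$. Since $\SMC_T$ is convex in
$(\bx_1,\dots,\bx_T)$, this deterministic forecaster has error $O(\ep T)$ on
every sequence, and hence against every adaptive adversary.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsection{Splitting families}

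\begin{proof}[Proof of Lemma \ref{lem:family}]
For each node $u$ of the shattered tree, define a \emph{score} $\psi_u$ on
witnesses, with values in $[-1,1]$, and fix a tolerance $\gamma$:
\begin{align*}
\text{for (a):}&\quad\psi_u(q)=\operatorname{sign}(\inp{f_u,q}-c_u)\in\{\pm1\},
&\gamma&=1/2;\\
\text{for (b):}&\quad\psi_u(q)=(\inp{f_u,q}-c_u)/\omega,
&\gamma&=\Delta/(4\omega).
\end{align*}
Put
\[
B=\lceil6/\gamma^2\rceil,\qquad
r=\max\{2,\lceil(n/B)^{1/(k+1)}\rceil\},\qquad
L=\lfloor n/(2Br)\rfloor.
\]
Then $L(Br+1)\le n$, $L\le r^k$, $L\ge\frac14(n/B)^{k/(k+1)}-1$ and
$r\le8(L+1)$. It suffices to find a family with at least $1.8^L$ points.

\paragraph{A random subtree.}
Take a complete binary tree of depth $L$. Label each edge with $Br+1$ signs:
first $-1$ for a left edge or $+1$ for a right edge, and then $Br$ independent
uniform signs. Concatenating labels sends each path from the root to a path in
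the shattered tree. In this way, each random sign is taken at some node $u$ of
the shattered tree, and we write $\sigma_u$ for it. For a leaf $x$, let $q_x$
be the witness of its sign string, padded with $+1$ to length $n$.

Let $w$ be a node of the binary tree and $x$ a leaf outside its subtree. Let
$\ell\in[1,L]$ be the number of edges from their lowest common ancestor down
to $w$. The \emph{class} of $(x,w)$ is the least $j\ge1$ with $\ell\le r^j$.
Then $j\le k$ and $r^{j-1}\le\ell$. Let $U(w,j)$ be the set of nodes $u$ at
which the random signs on the last $r^{j-1}$ edges above $w$ are taken. None
of these edges is on the path to $x$, and $|U(w,j)|=Br^j\ge B\ell$. Call $x$
\emph{good} if, for every such $w$, with $j$ the class of $(x,w)$,
\begin{equation}\label{eq:good}
\frac1{|U(w,j)|}\sum_{u\in U(w,j)}\sigma_u\,\psi_u(q_x)\le\gamma.
\end{equation}

Condition on the signs on the path to $x$, which fixes $q_x$. Each node $u$ is
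determined by the signs that precede $\sigma_u$. So the sum in
\eqref{eq:good} is a martingale with increments in $[-1,1]$, and
\eqref{eq:good} fails with probability at most
$e^{-\gamma^2B\ell/2}\le e^{-3\ell}$.

There are $L$ subtrees hanging off the path to $x$. In any one of them, the
probability that \eqref{eq:good} fails for some $w$ is at most
$\sum_{\ell\ge1}2^{\ell-1}e^{-3\ell}<0.1$. Given the conditioning, these $L$
events depend on disjoint sets of signs. Hence $x$ is good with probability at
least $0.9^L$. Fix signs for which the number $T$ of good leaves is at least
$1.8^L$, and number the good leaves from left to right.

\paragraph{Splitting a distribution.}
Let $\nu$ be a distribution on good leaves with no atom heavier than $0.9$.
Walk from the root to the heavier child until the mass of the current subtree
is at most $0.9$, and let $w$ be the node reached. The set $G$ of good leaves
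in its subtree has $0.45\le\nu(G)\le0.9$. So for some $j\le k$, the set $S$ of
good leaves $x\notin G$ for which $(x,w)$ has class $j$ satisfies
$\nu(S)\ge1/(10k)$. By shattering,
\begin{equation}\label{eq:inside}
\sigma_u(\inp{f_u,q_x}-c_u)\ge\Delta/2\qquad
\text{for all }x\in G,\ u\in U(w,j).
\end{equation}

For (a), take as groups the sets of good leaves in each subtree, together with
the sets $G_u=\{x:\sigma_u\psi_u(q_x)=-1\}$, one for each random sign. There
are at most $2^{L+1}(Br+1)=O(T^2)$ groups. By \eqref{eq:good}, each $x\in S$
lies in $G_u$ for at least a quarter of the $u\in U(w,j)$. So one such $u$ has
$\nu(G_u)\ge1/(40k)$. On $G_u$ we have $\sigma_u(\inp{f_u,q_x}-c_u)\le0$. By
\eqref{eq:inside}, we may take $G'=G_u$ and $f=\sigma_uf_u$.

For (b), let $\phi(q)$ be the average of $\sigma_u(\inp{f_u,q}-c_u)$ over
$u\in U(w,j)$. Its linear part $f$ lies in $\cL$. By \eqref{eq:inside} and
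\eqref{eq:good}, we have $\phi(q_x)\ge\Delta/2$ on $G$ and
$\phi(q_x)\le\Delta/4$ on $S$. The set $G$ is an interval. The set $S$ is a
difference of two nested subtrees, hence a union of at most two intervals.
Take $G'$ to be the heavier one.
\end{proof}

\subsection{From splitting families to calibration error}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take a $(\Delta,k)$-splitting family $q_1,\dots,q_T$. Since $\cP$ is convex
and has diameter $1$, we can choose $q_t'\in\cP$ with
$\|q_t-q_t'\|=\Delta/16$. Let $a_t$ list the groups that contain $t$. Draw the
outcomes $y_t$ independently and uniformly from $\{q_t,q_t'\}$.

Say that a forecast $p$ \emph{misses} round $t$ if $\|y_t-p\|\ge\Delta/32$.
For each fixed $p$ this has probability at least $1/2$. Let
$n_p=\sum_t\bx_t(p)$, and let $n_p'$ be the part of this sum coming from the
rounds that $p$ misses. Then $\E\sum_pn_p'\ge T/2$.

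Put $\theta=\Delta/(640k)$. We claim that $p$ contributes at least
$\theta(n_p'-0.1n_p)$ to $\SMC_T$. Let $\nu(t)=\bx_t(p)/n_p$. There are three
cases.
\begin{itemize}
\item No atom of $\nu$ is heavier than $0.9$. Take $G,G',f$ from the splitting
property. Then $\inp{f,y_t-y_{t'}}\ge\Delta/8$ for $t\in G$ and $t'\in G'$. So
either $\inp{f,y_t-p}\ge\Delta/16$ on all of $G$, or
$\inp{f,y_t-p}\le-\Delta/16$ on all of $G'$. The contribution is at least
$\theta n_p$.
\item There is a heavier atom, and $p$ misses that round. The singleton group
gives a contribution of at least $0.9\,n_p\Delta/32\ge\theta n_p$.
\item There is a heavier atom, and $p$ does not miss it. Then
$n_p'\le0.1n_p$.
\end{itemize}
Summing over $p$ gives $\E[\SMC_T]\ge0.4\,\theta T=\Delta T/(1600k)$.

For the family in Lemma~\ref{lem:family}(a), this shows that
$\Hor(\ep)\ge T/\ln(2m)$ with $m=O(T^2)$, which is the first bound.

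For the family in Lemma~\ref{lem:family}(b), every group is a difference of
two prefixes. So $\E[\Run_T]\ge\frac12\E[\SMC_T]>\ep T$. Every prefix of a
splitting family is again a splitting family, so this also covers all shorter
horizons.

For $\Samp$, use family (a). Draw the $y_t$ once, and let the data be uniform
on the $T$ pairs $(a_t,y_t)$. The error of a predictor is then $\SMC_T/T$,
with $\bx_t=\bx_{a_t}$. A learner with $\lfloor T/5\rfloor$ samples has not
seen at least $0.8T$ of the indices, and their outcomes are independent of its
predictor. Hence $\E\sum_pn_p'\ge0.4T$, and the expected error is at least
$0.3\,\theta>\ep$. Some fixed choice of the $y_t$ achieves this, so
$\Samp(\ep)\ge\lfloor T/5\rfloor/\ln(2m)$.
\end{proof}

\subsection{Ordinary calibration}

The following argument uses tests that are hidden now but detect all later
outcomes. Tang \cite{Tan26} uses this device and credits it to Zou.

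\begin{proof}[Proof of Proposition \ref{prop:plain}]
Let $B=\lceil32\Delta^{-2}\ln(32/\Delta)\rceil$. Follow a uniformly random
path $\sigma$ in a $\Delta$-shattered tree of depth $TB$. Let $y_t$ be the
witness for its first $tB$ signs, padded with $+1$. Let $\phi_t(q)$ be the
average of $\sigma_j(\inp{f_{\sigma_{<j}},q}-c_{\sigma_{<j}})$ over
$(t-1)B<j\le tB$. Then $\phi_t(y_s)\ge\Delta/2$ for all $s\ge t$.

Call $(t,p)$ \emph{lucky} if $\phi_t(p)>\Delta/4$. Let $n_p=\sum_t\bx_t(p)$,
and let $\ell_p$ be the part of this sum coming from lucky pairs. The
distribution $\bx_t$ depends only on the first $(t-1)B$ signs. So the
Azuma--Hoeffding inequality gives
$\E\sum_p\ell_p\le e^{-B\Delta^2/32}T\le\Delta T/32$.

Test each $p$ with the linear part of $\phi_t$, where $t$ is its first round
that is not lucky. Its contribution to $\Cal_T$ is then at least
$(n_p-\ell_p)\Delta/4-\ell_p\ge n_p\Delta/4-2\ell_p$. This bound is trivial if
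every round is lucky. Summing over $p$ proves the proposition.
\end{proof}

\section{Learning from samples}\label{app:iid}

\begin{proof}[Proof of Theorem \ref{thm:upper}, statistical part]
Round the outcomes to $\cP_0$ as before. Restrict the learner to predictors
that are uniform mixtures of $T$ maps $\{0,1\}^m\to\cP_0$. It then has
finitely many pure strategies. By the minimax theorem, it suffices to achieve
expected error $O(\ep)$ when the data distribution $\mathcal D$ is drawn from
a known, finitely supported prior.

Let $q_t(a)$ be the posterior mean of $y_t$ given the first $t-1$ samples and
$a_t=a$, defined arbitrarily on null events. Run $\TS$ on the inputs
$\delta_{q_t(a_t)}$. This is the forecaster of Appendix~\ref{app:upper}, so
\eqref{eq:labeled} holds. The output predictor, on input $a$, draws a uniform
$t\in[T]$ and returns the center of $\kappa_t(q_t(a))$, rounded to $\cP_0$.

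Now let $\cF_t$ be generated by $\mathcal D$, the seed and the first $t$
samples. With $w_{t,v,i}$ as in \eqref{eq:labeled}, the error of the predictor
under $\mathcal D$ is at most
\[
\ep+\frac1T\sum_v\max_i\Big\|\sum_t
\big(\E_{t-1}[w_{t,v,i}\,y_t]-p_v\,\E_{t-1}[w_{t,v,i}]\big)\Big\|.
\]
Replace both conditional expectations by their realized values. In
expectation, the first replacement costs $O(\ep)$ by Lemma~\ref{lem:lln}, and
the second costs $O(\ep)$ by \eqref{eq:azuma}. What remains is $O(\ep)$ by
\eqref{eq:labeled}.
\end{proof}

\end{document}
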